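# A Short Proof of Graph Reconstruction from Noisy Random Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of recovering a uniformly random $n$-vertex graph from unlabeled "traces". Each trace keeps every vertex with probability $p_v$, and then either keeps each induced edge with probability $p_e$ or flips each pair with probability $f_e$. McGregor and Sengupta showed that $O(p_v^{-2}p_e^{-1}\log n)$ and $O(p_v^{-2}(1/2-f_e)^{-2}\log n)$ traces, respectively, are enough. We give a short, self-contained proof. The common vertices of two traces are found by a single maximization, and the only tail bound needed follows in a few lines from Hölder's inequality. The proof also yields smaller constants and a wider range of parameters.

## I. Introduction

We study how many noisy, unlabeled samples of a graph are needed to determine it. The model is due to McGregor and Sengupta [1], [2].

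**Definition 1.1 (Traces).** To draw a *trace* of $G=(V,E)$, keep each vertex with probability $p_v$, take the induced subgraph, and apply one of two kinds of noise:

1. *Edge deletions:* each edge survives with probability $p_e$.
2. *Edge flips:* each pair of vertices switches between edge and non-edge with probability $f_e<1/2$.

All choices are independent, and the trace is revealed without vertex labels.

To *reconstruct* $G$ is to output an isomorphic copy of it from independent traces, with the parameters known. Noiseless traces were treated in [1] and noisy traces in [2]. The question is related to trace reconstruction for strings [3] and to the classical reconstruction conjecture [4]. Recent work considers recovering the degree sequence of an arbitrary graph from traces [5].

### A. Our Results

Write $\varepsilon=1/2-f_e$. We prove the following.

**Theorem 1.1 (Upper Bound for Random Graphs).** *Let $G\sim\mathcal G(n,1/2)$ with $n$ sufficiently large. In each case below, $G$ can be reconstructed from $t$ traces with probability at least $1-1/n$ over $G$ and the traces.*

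1. *Edge deletions: $p_e^2p_v^2n=\omega(\log n)$ and $t=\lceil 3p_v^{-2}p_e^{-1}\log n\rceil$.*
2. *Edge flips: $\varepsilon^4p_v^2n=\omega(\log n)$ and $t=\lceil 3p_v^{-2}\varepsilon^{-2}\log n\rceil$.*

This contains the main theorem of [2]. That theorem obtains the same success probability from $4p_v^{-2}p_e^{-1}\log n$ or $12p_v^{-2}\varepsilon^{-2}\log n$ traces, assuming $p_v=\omega(\log n/\sqrt n)$ and, respectively,
$$p_e=\omega\big(p_v^{-1/3}n^{-1/6}\sqrt{\log n}\big)\quad\text{or}\quad \varepsilon=\omega\big(p_v^{-1/4}n^{-1/8}(\log n)^{3/8}\big).$$
These conditions say that $p_e^6p_v^2n$ or $\varepsilon^8p_v^2n$ is $\omega(\log^3 n)$, so they imply ours.

We keep the plan of [2], which is to identify the common vertices of every two traces and then read off the edges. The simplification is in the first step. In [2], one estimates the size of the overlap, finds the best matching of a slightly smaller size, and completes it by comparing neighborhood signatures. The two phases are analyzed separately, and dependent vertex pairs are split into three balanced independent classes. Here, matchings of all sizes compete under one score, and we show directly that the true matching wins. The algorithm needs no size estimate or second phase, and the analysis needs no partition.

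Several ingredients come from earlier work on graph alignment. Grouping wrong matchings by their number of errors goes back to Pedarsani and Grossglauser [6]. Kazemi, Yartseva and Grossglauser [7] already optimized a single cost over partial matchings, for vertex sampling with edge deletions, and our score is a variant of that idea. Huang, Song and Yang [8] maximize the number of common edges when the size of the overlap is known. They require an overlap of the same order as we do, and they handle dependence by bounding generating functions along paths and cycles of vertex pairs. We avoid that decomposition by using Finner's form of Hölder's inequality [9]. Tail bounds of the resulting "read-$k$" type are known [10], [11], and we prove the version that we use.

## II. Preliminaries

*1) Notation and Conventions:* Logarithms are natural, and $n$ is sufficiently large. In the analysis only, the vertices of a trace keep their names from $V$.

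Let $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ be two traces. A *matching* is an injection $\pi:S\to V_2$ defined on any subset $S\subseteq V_1$. We write $\pi(v)=\bot$ for $v\in V_1\setminus S$, and $\pi(e)=\{\pi(u),\pi(v)\}$ for $e=\{u,v\}\subseteq S$. The *true matching* $\iota$ is the identity on $U=V_1\cap V_2$.

*2) A Concentration Bound:* The following lemma supplies all our tail estimates. The case $k=1$ covers independent summands.

**Lemma 2.1.** *Let $Y_1,\dots,Y_N\in[-1,1]$ be functions of finitely many independent random variables, each of which is an argument of at most $k$ of the $Y_i$. Suppose $\mathbb E Y_i=\mu$ and $\mathbb E Y_i^2\le s$ for all $i$, where $0<\mu\le 2s$. Then*
$$\Pr\Big[\sum_i Y_i\le 0\Big]\le\exp\Big(-\frac{N\mu^2}{4ks}\Big).$$

*Proof.* Let $\lambda=\mu/(2s)\le1$ and $F_i=\exp(-\lambda Y_i)$. Since $\exp(x)\le 1+x+x^2$ for $|x|\le1$,
$$\mathbb E F_i\le 1-\lambda\mu+\lambda^2s\le\exp(-\mu^2/(4s)).$$
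Let $\mathbb E_X$ denote averaging over one underlying variable $X$. At most $k$ of the $F_i$ involve $X$, so Hölder's inequality for $k$ functions (padded with constants $1$ if necessary) gives
$$\mathbb E_X\prod_iF_i^{1/k}\le\prod_i(\mathbb E_XF_i)^{1/k}.$$
The functions $\mathbb E_XF_i$ have no new arguments, so we can repeat this step for each variable in turn. Together with Markov's inequality, this gives
$$\Pr\Big[\sum_iY_i\le0\Big]\le\mathbb E\prod_iF_i^{1/k}\le\prod_i(\mathbb EF_i)^{1/k}\le\exp\Big(-\frac{N\mu^2}{4ks}\Big).\qquad\blacksquare$$

*3) Correlated Edges and Parameter Ranges:* Fix $V_1$ and $V_2$. For each $e\in\binom V2$, let $X_e$ record whether $e\in E$, together with the noise applied to $e$ in the two traces. The $X_e$ are independent.

For $e\in\binom{V_1}2$ and $e'\in\binom{V_2}2$, let $I(e,e')$ be the indicator that $e\in E_1$ and $e'\in E_2$. It is a function of $X_e$ and $X_{e'}$. Its mean is $a$ if $e=e'$ and $b$ otherwise, where:

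| Model | $a$ | $b$ | $\eta:=(a-b)^2/a$ |
|---|---|---|---|
| Deletions | $p_e^2/2$ | $p_e^2/4$ | $p_e^2/8$ |
| Flips | $\big(f_e^2+(1-f_e)^2\big)/2=1/4+\varepsilon^2$ | $1/4$ | at least $2\varepsilon^4$ |

Set $\theta=(a+b)/2$, so that $0<\theta<a\le1/2$. In either model, the hypothesis of Theorem 1.1 gives
$$p_v^2n\ \ge\ \eta\, p_v^2n=\omega(\log n)\qquad\text{and}\qquad t\le n.\tag{1}$$

## III. Reconstructing Random Graphs: Edge Deletion Model

Once the true matchings are known, the traces can be laid on top of one another, and it only remains to see every vertex and edge at least once. The next lemma records this reduction, following [2].

**Lemma 3.1 (From Matchings to Reconstruction).** *Suppose the true matching of two traces can be found with probability at least $1-n^{-4}$. Then part 1 of Theorem 1.1 holds.*

*Proof.* Match every two traces and merge matched vertices. Since $t\le n$, the probability that some matching is wrong is at most $\binom t2n^{-4}\le1/(2n^2)$. If none is wrong, two vertices are merged exactly when they are copies of the same vertex of $G$. Output the union of the merged traces.

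A given vertex of $G$ is absent from all traces with probability $(1-p_v)^t\le n^{-3}$. A given edge is absent from all traces with probability $(1-p_v^2p_e)^t\le n^{-3}$. No trace contains a false edge. The failure probability is therefore at most
$$\frac1{2n^2}+\Big(n+\binom n2\Big)n^{-3}=\frac{n+2}{2n^2}\le\frac1n.\tag{2}$$
$\blacksquare$

Algorithm 1 finds the true matching. It earns $1$ for each common edge and pays $\theta$ for each pair of vertices in the domain of the matching. Because $b<\theta<a$, a correctly matched pair gains on average, and an incorrectly matched pair loses. Omitting a common vertex and matching a vertex wrongly are thus both penalized.

> **Algorithm 1: Matching Two Traces (Either Model)**
>
> Return a matching $\pi:S\to V_2$, of any size, that maximizes
> $$\operatorname{score}(\pi)=\sum_{e\in\binom S2}\big(I(e,\pi(e))-\theta\big).$$

Computing the score does not require the hidden labels.

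### A. Analysis

This subsection applies to both noise models. We first compare $\iota$ with one competitor.

**Lemma 3.2.** *Fix $V_1,V_2$ with $m=|U|\ge4$. Let $\pi:S\to V_2$ be a matching, and suppose $D=\{v\in V_1:\pi(v)\ne\iota(v)\}$ has size $d\geq 1$. Then*
$$\Pr[\operatorname{score}(\pi)\ge\operatorname{score}(\iota)]\le\exp(-\eta md/384).$$

*Proof.* Let $\mathcal F=\{e\in\binom S2:\pi(e)=e\}$ be the set of *fixed* pairs. A fixed pair lies in $U$ and contributes equally to both scores. Hence
$$\operatorname{score}(\iota)-\operatorname{score}(\pi)=\sum_{e\in\binom U2\setminus\mathcal F}\big(I(e,e)-\theta\big)+\sum_{e\in\binom S2\setminus\mathcal F}\big(\theta-I(e,\pi(e))\big).$$
Let $N$ be the total number of terms. Every term lies in $[-1,1]$ and has mean $(a-b)/2$. If $I$ is its indicator, then its second moment is
$$(1-2\theta)\,\mathbb EI+\theta^2\le(1-2\theta)a+\theta^2\le a.$$
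Each $X_e$ occurs in at most three terms, namely those containing $I(e,e)$, $I(e,\pi(e))$ and $I(\pi^{-1}(e),e)$. By Lemma 2.1 with $k=3$, the sum is nonpositive with probability at most $\exp(-\eta N/48)$.

It remains to show that $N\ge md/8$. Let $W$ be the larger of $U$ and $S$ (either one in case of a tie). Since $D\subseteq U\cup S$ and $U\setminus D=S\setminus D$, we have $|W\cap D|\ge d/2$. If $v\in D$ lies in a fixed pair, then $\pi(v)\ne\iota(v)=v$, so that pair must be $\{v,\pi(v)\}$. Each vertex of $W\cap D$ therefore lies in at least $|W|-2\ge m/2$ non-fixed pairs inside $W$. This counts each pair at most twice, so $N\ge\frac12\cdot\frac d2\cdot\frac m2$. $\blacksquare$

**Theorem 3.1.** *In either model, under the hypothesis of Theorem 1.1, Algorithm 1 returns $\iota$ with probability at least $1-n^{-4}$.*

*Proof.* The $n$ independent variables $\mathbf 1[v\in U]-p_v^2/2$ have mean $p_v^2/2$ and second moment at most $p_v^2$. By Lemma 2.1 and (1),
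$$\Pr\big[|U|\le p_v^2n/2\big]\le\exp(-p_v^2n/16)\le n^{-5}.$$

Now fix $V_1,V_2$ with $m=|U|>p_v^2n/2$. By (1), we have $m\ge 4$ and $\eta m/384\ge7\log n$. At most $n^{2d}$ matchings differ from $\iota$ on exactly $d$ vertices: there are at most $n^d$ choices of these vertices, and each has at most $n$ other values in $V_2\cup\{\bot\}$. By Lemma 3.2, the probability that some $\pi\ne\iota$ scores at least as much as $\iota$ is at most
$$\sum_{d\ge1}n^{2d}\,n^{-7d}\le2n^{-5}.$$
The total failure probability is at most $3n^{-5}\le n^{-4}$. $\blacksquare$

Together with Lemma 3.1, this proves part 1 of Theorem 1.1.

## IV. Reconstructing Random Graphs: Edge Flip Model

Theorem 3.1 already covers flips, so we match and merge the traces as before. As in [2], we then decide each pair by a majority vote among the traces that contain both of its vertices.

**Lemma 4.1 (Majority Vote).** *Fix $G$ and a pair $e\in\binom V2$, and take $t\ge3p_v^{-2}\varepsilon^{-2}\log n$ traces with their true labels. The vote on $e$ is wrong or tied with probability at most $n^{-3}$.*

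*Proof.* Let $Y_i=1$ if trace $i$ shows the correct state of $e$, let $Y_i=-1$ if it shows the wrong state, and let $Y_i=0$ if it misses a vertex of $e$. These variables are independent, with mean $2\varepsilon p_v^2$ and second moment $p_v^2$. Lemma 2.1 gives
$$\Pr\Big[\sum_iY_i\le0\Big]\le\exp(-\varepsilon^2p_v^2t)\le n^{-3}.\qquad\blacksquare$$

Reconstruction succeeds unless a matching is wrong, a vertex is absent from all traces, or one of these $\binom n2$ votes fails. The first two events are bounded exactly as in Lemma 3.1, so the union bound (2) applies unchanged. This proves part 2 of Theorem 1.1.

## V. Conclusion

We proved the upper bound of McGregor and Sengupta, under weaker hypotheses, using one matching rule and one elementary tail bound. Like their algorithm, Algorithm 1 is an exhaustive search, so the result concerns sample complexity only. We do not address whether the same number of traces suffices for a polynomial-time algorithm, or whether aligning many traces jointly would tolerate more noise than aligning them two at a time.
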